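# A two-vector method that needs fewer products than conjugate gradients when the spectrum is known

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a symmetric positive definite system of order $n$ on which the delayed weighted gradient method and the conjugate gradient method need all $n$ matrix–vector products. We show that, in exact arithmetic, a randomized method that is given the eigenvalues, but no eigenvector, finds the solution with probability one from fewer than $5n/6$ products. If it is also given the magnitudes of the components of the right-hand side along the eigenvectors, $\lfloor (2n-1)/3\rfloor$ products suffice. For almost all such magnitudes, the second count is optimal up to one product among methods that use one random auxiliary vector, linear combinations and inner products. The method has to solve a system of quadratic equations. A variant that uses only standard linear algebra needs fewer than $7n/8$ and $3n/4$ products, respectively. A similar saving holds at a fixed tolerance, in any dimension, when a group of sufficiently large eigenvalues is known and dominates the cost.

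**Keywords** Gradient methods · Convex quadratic optimization · Krylov subspaces · Randomized algorithms · Matrix–vector complexity

**Mathematics Subject Classification** 90C20 · 65F10 · 65Y20 · 68W20

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric and positive definite (SPD), and let $b\in\mathbb R^n$. We study the number of products with $A$ that are needed to solve

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

that is, to compute the solution $x^*$ of

$$Ax=b. \tag{2}$$

Arithmetic is exact throughout, and $A$ is accessible only through products $v\mapsto Av$.

The conjugate gradient method (CG) [1] is the standard against which solvers for (1) are measured. Oviedo Leon [2] proposed the delayed weighted gradient method (DWGM) as a competitor. It spends more on inner products and vector updates in order to spend less on products with $A$. Andreani and Raydan [3] explained the savings he observed: DWGM minimizes the gradient norm over the Krylov space of $b$, so it has the same iterates as the minimal residual method [4]. No further reduction of the gradient norm is possible inside that space. It remains to ask whether products can be saved by leaving it.

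Earlier work limits such savings for classes of problems that are invariant under orthogonal changes of coordinates. Traub and Woźniakowski [5] proved that the minimal residual method is within one step of the best algorithm that uses Krylov information, and they raised the question of more general information. Chou [6] and Nemirovsky [7] showed that arbitrary deterministic queries gain at most a factor of about two. For randomized algorithms, lower bounds were obtained in [8–12]. They establish the optimal order in terms of the condition number and the tolerance, and the bound in [12] holds even when the eigenvalues are disclosed. These results concern particular hard ensembles and leave constant factors open. They do not decide whether a randomized method can save a fixed fraction of the products on the rotations of a given system.

Our purpose is to show that it can. The results below concern systems on which DWGM and CG need $n$ iterations.

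- Given the eigenvalues, fewer than $5n/6$ products yield $x^*$ with probability one. Given also the magnitudes of the components of $b$ along the eigenvectors, $\lfloor(2n-1)/3\rfloor$ products suffice (Theorem 1).
- If only standard linear algebra is allowed between products, the counts are below $7n/8$ and $3n/4$ (Theorem 2).
- For almost all magnitudes, no *two-vector method*, as defined in Sect. 2, improves on $\lfloor(2n-1)/3\rfloor$ by more than one product (Theorem 3).

The eigenvalues and the magnitudes are the same for all rotations $(QAQ^\top,Qb)$ of a system. Hence a randomized counterpart of the theorem of Chou and Nemirovsky cannot hold on these classes with a factor smaller than $3/2$. Theorem 4 carries the saving over to approximate solutions when only a group of very large eigenvalues is known. These are results about the number of products. We do not propose the method as a floating-point solver.

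Section 2 reviews DWGM and the block methods closest to ours. Section 3 presents the new method, its analysis and the lower bound. Section 4 compares it with DWGM on two families of problems, and Sect. 5 lists what remains open.

## 2 The delayed weighted gradient method and its competitors

Write $g_k=Ax_k-b$ and take $x_{-1}=x_0=0$. One iteration of DWGM is

$$y_k=x_k-\alpha_kg_k,\qquad x_{k+1}=x_{k-1}+\beta_k(y_k-x_{k-1}), \tag{3}$$

where each coefficient minimizes the gradient norm along its line. The iteration costs one product. By induction $x_k\in\mathcal K_k(b)$, where

$$\mathcal K_k(v)=\operatorname{span}\{v,Av,\dots,A^{k-1}v\}.$$

The same inclusion holds for CG and for gradient methods with any rule for the step-size.

We say that $(A,b)$ has *full grade* if $\mathcal K_n(b)=\mathbb R^n$. Equivalently, the eigenvalues $\lambda_1,\dots,\lambda_n$ are distinct, and the unit eigenvectors $u_i$ can be oriented so that

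$$c_i=u_i^\top b>0,\qquad i=1,\dots,n.$$

We call the $c_i$ the *weights* and put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. For a system of full grade, $x^*\notin\mathcal K_{n-1}(b)$, since otherwise a nonzero polynomial in $A$ of degree less than $n$ would annihilate $b$. Thus DWGM and CG use $n$ products. A method confined to the Krylov space of $b$ needs at least $n-1$ products, whatever it knows about the spectrum.

Block methods [13] apply $A$ to several starting vectors, and random auxiliary vectors have been used to reduce the number of block iterations for a single system [14]. A block iteration, however, costs one product for each vector. We shall use the following general class.

**Definition 1** A *two-vector method* draws a standard Gaussian vector $z$ and stores $b$ and $z$. At each step it multiplies a linear combination of the stored vectors by $A$ and stores the result. Finally it returns a linear combination of the stored vectors. All coefficients may be arbitrary Borel functions of the eigenvalues, the weights, the inner products among the stored vectors, and independent random numbers.

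Our construction borrows three ideas.

- Inner products of Krylov vectors give moments of twice the degree reached; see [15].
- Once the coefficients of a vector in a block Krylov space are known, Horner's rule assembles it with one product per degree, regardless of the block size. This is the last stage of Coppersmith's block Wiedemann algorithm [16].
- Uniqueness for quadratic measurements can be proved by counting the dimensions of the sum and the difference of two solutions, as in phase retrieval [17, 18].

The new observation is that the spectral data determine the coefficients for Horner's rule long before the block Krylov space has been generated.

Let $\mathcal P_j$ denote the polynomials of degree at most $j$, with $\mathcal P_{-1}=\{0\}$, and let $\omega(\lambda)=\prod_i(\lambda-\lambda_i)$. We repeatedly use the following property of Vandermonde matrices, over $\mathbb R$ or $\mathbb C$.

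**(V)** On vectors $y$ supported in a given set of $\sigma$ indices, the equations $\sum_i\lambda_i^ly_i=0$, $0\le l<j$, have rank $\min\{j,\sigma\}$. For $j\le n$, their solutions with unrestricted support are $y_i=\pi(\lambda_i)/\omega'(\lambda_i)$ with $\pi\in\mathcal P_{n-j-1}$.

## 3 A new two-vector method

The method first computes the coordinates $\zeta_i=u_i^\top z$ of a random vector $z$ in the unknown basis of eigenvectors. If $A^lb$ is available for $l\le a$ and $A^lz$ for $l\le d$, inner products give the right-hand sides of

$$\sum_i\lambda_i^lc_i\zeta_i=b^\top A^lz\quad(0\le l\le a+d),\qquad \sum_i\lambda_i^l\zeta_i^2=z^\top A^lz\quad(0\le l\le 2d). \tag{4}$$

Each product spent on $z$ therefore adds three equations. When $\zeta$ has been found, we look for $p\in\mathcal P_{a+h}$ and $q\in\mathcal P_{d+h}$ such that

$$p(\lambda_i)c_i+q(\lambda_i)\zeta_i=c_i/\lambda_i,\qquad i=1,\dots,n. \tag{5}$$

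These equations say that $x^*=p(A)b+q(A)z$. This vector can be assembled with $h$ further products, each of which raises the degrees of both polynomials. Below, $p_l$ and $q_l$ denote the coefficients of $p$ and $q$.

---

**Algorithm 1** Two-vector method

**Require:** a system of full grade with $n\ge2$, its eigenvalues, and optionally its weights.

1. If the weights are given, set $a=0$. Otherwise set $a=\lceil n/2\rceil$, compute $Ab,\dots,A^ab$, and obtain $c_i>0$ from $\sum_i\lambda_i^lc_i^2=b^\top A^lb$, $0\le l<n$.
2. Set $m=n-a$, $d=\lceil(m-1)/3\rceil$ and $h=\lceil(m-d-2)/2\rceil$.
3. Draw a standard Gaussian vector $z$ and compute $Az,\dots,A^dz$.
4. Find a real solution $\zeta$ of (4).
5. Find $p$ and $q$ satisfying (5).
6. Set $y=0$. For $l=h,h-1,\dots,1$, set $y\leftarrow A\,(y+p_{a+l}A^ab+q_{d+l}A^dz)$.
7. Return $x=y+\sum_{l=0}^ap_lA^lb+\sum_{l=0}^dq_lA^lz$.

---

The algorithm performs $a+d+h$ products. For $m=3j$, $3j+1$ and $3j+2$, the pair $(d,h)$ equals $(j,j-1)$, $(j,j)$ and $(j+1,j)$, respectively. In all three cases,

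$$d+h=\Big\lfloor\frac{2m-1}{3}\Big\rfloor,\qquad a+3d+2>n,\qquad a+d+2h+2\ge n. \tag{6}$$

Step 4 requires no product, but it is a system of quadratic equations, and we claim no polynomial bound on its cost. Theorem 2 avoids this system.

**Example 1** Take any rotation of $A=\operatorname{diag}(20,10,2,1)$, $b=(1,1,1,1)^\top$, the small test problem used in [2]. DWGM and CG need four products. With the weights given, Algorithm 1 has $d=h=1$. The product $Az$ provides five equations for the four coordinates of $z$, and a second product yields $x^*$.

We now analyze the algorithm. For positive integers $\alpha$ and $\beta$, define

$$\Phi_c(\zeta)=\Big(\big(\textstyle\sum_i\lambda_i^lc_i\zeta_i\big)_{0\le l<\alpha},\ \big(\sum_i\lambda_i^l\zeta_i^2\big)_{0\le l<\beta}\Big).$$

System (4) prescribes $\Phi_c(\zeta)$ with $\alpha=a+d+1$ and $\beta=2d+1$.

**Lemma 1** *Let all $c_i$ be nonzero and let $\alpha+\beta>n$. For almost every $\zeta\in\mathbb R^n$, the only real solution of $\Phi_c(\zeta')=\Phi_c(\zeta)$ is $\zeta'=\zeta$.*

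*Proof* Suppose that $\zeta'\ne\zeta$ is a solution, and put $u=\zeta-\zeta'$ and $v=\zeta+\zeta'$. Then

$$\sum_i\lambda_i^lc_iu_i=0\quad(l<\alpha),\qquad\sum_i\lambda_i^lu_iv_i=0\quad(l<\beta).$$

Fix the support of $u$ and let $\sigma\ge1$ be its size. By (V), the first group of equations forces $\sigma>\alpha$ and confines $u$ to a space of dimension $\sigma-\alpha$. For each such $u$, the second group confines $v$ to a space of dimension $n-\min\{\beta,\sigma\}$. The pairs $(u,v)$ therefore form a semialgebraic set of dimension at most

$$\sigma-\alpha+n-\min\{\beta,\sigma\}\le\max\{2n-\alpha-\beta,\ n-\alpha\}<n.$$

Its image under $(u,v)\mapsto(u+v)/2$ has measure zero, and there are finitely many supports. □

**Lemma 2** *Let all $c_i$ be nonzero and let $j+j'\ge n$. For almost every $\zeta$, the vectors $\Lambda^lc$ $(0\le l<j)$ and $\Lambda^l\zeta$ $(0\le l<j')$ span $\mathbb R^n$.*

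*Proof* By (V) they span $\mathbb R^n$ when $\zeta=\Lambda^jc$. Some minor of order $n$ is therefore a nonzero polynomial in $\zeta$. □

**Theorem 1** *For every SPD system of full grade with $n\ge2$, Algorithm 1 returns $x^*$ with probability one. It uses $\lfloor(2n-1)/3\rfloor$ products if the eigenvalues and weights are given, and fewer than $5n/6$ products if only the eigenvalues are given.*

*Proof* If $a=\lceil n/2\rceil$, the moments in Step 1 are inner products of computed vectors, and they determine the weights by (V). The coordinates of $z$ in the basis $u_1,\dots,u_n$ form a standard Gaussian vector. By (6) and Lemma 1, Step 4 recovers them almost surely. By (6) and Lemma 2, system (5) is almost surely solvable. Step 6 ends with

$$y=\sum_{l=1}^h\big(p_{a+l}A^{a+l}b+q_{d+l}A^{d+l}z\big),$$

so that $x=p(A)b+q(A)z=x^*$.

For $a=0$ the number of products is given by (6). Otherwise $m=\lfloor n/2\rfloor$, and this number is at most $n-(m+1)/3<5n/6$. □

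**Remark 1** Suppose we know only that the spectrum belongs to a given countable family of sets of $n$ distinct positive numbers. The bound $5n/6$ still holds for almost every $b$. Indeed, after $\lceil n/2\rceil$ products we can evaluate $b^\top\tilde\omega(A)b$ for the characteristic polynomial $\tilde\omega$ of each candidate in turn. It vanishes for the true spectrum. For every other candidate it is a nonzero quadratic form in $b$, so for almost every $b$ the first candidate that passes the test is the right one.

If we spend more products on $z$, Step 4 reduces to a linear system for the numbers $\zeta_i^2$. Their signs can be fixed beforehand by drawing $z$ close to $b$.

**Theorem 2** *For every SPD system of full grade with $n\ge2$, the solution can be found with probability one from fewer than $3n/4$ products if the eigenvalues and weights are given, and from fewer than $7n/8$ products if only the eigenvalues are given. The remaining work consists of $O(n^3)$ arithmetic operations and square roots and, in the second case, one symmetric tridiagonal eigendecomposition.*

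*Proof* Suppose first that the weights are given. Draw $z$ uniformly from the open ball with center $b$ and radius $\min_ic_i$. Its coordinate vector $\zeta$ has a density, and all its entries are positive. Take $a=0$ and $d=\lfloor n/2\rfloor$. Since $2d+1\ge n$, the second group of equations in (4) determines every $\zeta_i^2$, and hence $\zeta$. Now perform Steps 5–7 with $h=\lceil(n-d-2)/2\rceil$, which is almost surely possible by Lemma 2. The number of products is

$$d+h\le\frac{n+d-1}{2}\le\frac{3n}{4}-\frac12. \tag{7}$$

This procedure is also valid for $n=1$. It computes $\varphi(A)b$ for any given function $\varphi$ if the right-hand side of (5) is replaced by $\varphi(\lambda_i)c_i$.

Suppose next that only the eigenvalues are given. Let $w_1,\dots,w_n$ be the Lanczos basis generated by $b$, and let $J$ be the tridiagonal matrix of $A$ in this basis. With $a=\lceil n/2\rceil$ products we obtain $w_1,\dots,w_{a+1}$ and the weights. The Lanczos process applied to the known pair $(\Lambda,c)$ then gives all of $J$, and hence the coordinates of $x^*$ in the Lanczos basis.

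Let $\Pi$ be the orthogonal projector onto the complement of $w_1,\dots,w_a$. Only $\Pi x^*$ remains to be assembled. Let $C$ be the restriction of $\Pi A$ to that complement, which has dimension $m=\lfloor n/2\rfloor$. A product with $C$ costs one product with $A$. The matrix of $C$ is the trailing block of $J$, which is SPD with nonzero off-diagonal entries. Thus $(C,w_{a+1})$ has full grade, and an eigendecomposition of that block gives its eigenvalues and weights. It also gives a function $\varphi$ with $\Pi x^*=\varphi(C)w_{a+1}$. By (7), the total number of products is at most $n-m/4-1/2<7n/8$. □

We turn to the lower bound. A competing method need not recover all of $\zeta$, and it may mix the two Krylov sequences according to what it has observed. The equations that describe its knowledge are then not generic. Their terms of highest degree, however, are always components of $\Phi_c$. We therefore study the corresponding homogeneous equations. For $1\le\nu<n$, put

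$$D_c(\zeta)=\det\big[\Lambda^{-1}c,\ c,\ \dots,\ \Lambda^{n-\nu-2}c,\ \zeta,\ \Lambda\zeta,\ \dots,\ \Lambda^{\nu-1}\zeta\big].$$

This is a homogeneous polynomial of degree $\nu$ in $\zeta$.

**Lemma 3** *Let $\alpha,\beta,\nu$ be positive integers with $\alpha+\beta<n$ and $\alpha+\nu<n$. For all $c$ outside a proper algebraic subset of $\mathbb C^n$, the cone*

$$N_c=\{\zeta\in\mathbb C^n:\ \Phi_c(\zeta)=0,\ D_c(\zeta)=0\}$$

*has dimension at most $n-\alpha-\beta-1$.*

*Proof* Let $\mathcal N$ be the set of pairs $(c,\zeta)$ such that all $c_i$ are nonzero and $\zeta\in N_c$. By the theorem on the dimension of fibers [19], it suffices to show that

$$\dim\mathcal N\le2n-\alpha-\beta-1. \tag{8}$$

Split $\mathcal N$ according to the support $S$ of $\zeta$, and let $\sigma=|S|$. The piece with $\sigma=0$ has dimension $n$, which satisfies (8).

For $\sigma>0$, consider the finite-to-one map

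$$(c,\zeta)\mapsto\big((c_i\zeta_i)_{i\in S},\ (\zeta_i^2)_{i\in S},\ (c_i)_{i\notin S}\big).$$

By (V), the piece is empty unless $\sigma>\max\{\alpha,\beta\}$. In that case its image lies in a linear space of dimension

$$(\sigma-\alpha)+(\sigma-\beta)+(n-\sigma)=n+\sigma-\alpha-\beta.$$

This proves (8) for the pieces with $\sigma<n$.

For $\sigma=n$, property (V) parametrizes that linear space by

$$c_i\zeta_i=\frac{\pi(\lambda_i)}{\omega'(\lambda_i)},\qquad\zeta_i^2=\frac{\psi(\lambda_i)}{\omega'(\lambda_i)},\qquad\pi\in\mathcal P_{n-\alpha-1},\quad\psi\in\mathcal P_{n-\beta-1}.$$

Multiply row $i$ of the matrix defining $D_c$ by $\lambda_i\zeta_i\omega'(\lambda_i)$. Its entries become

$$\lambda_i^l\pi(\lambda_i)\quad(0\le l<n-\nu),\qquad\lambda_i^{l+1}\psi(\lambda_i)\quad(0\le l<\nu).$$

Hence $D_c(\zeta)=0$ imposes a polynomial equation on $(\pi,\psi)$. It remains to check that this equation is not an identity.

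Take $\psi=1$ and $\pi=\lambda^\nu+1$, which is allowed because $\nu\le n-\alpha-1$. A null vector of the resulting matrix corresponds to $P\in\mathcal P_{n-\nu-1}$ and $R\in\mathcal P_{\nu-1}$ such that $P\pi+\lambda R$ vanishes at every $\lambda_i$. This polynomial has degree less than $n$, so it is zero. Then $\pi$ divides $R$, which forces $R=0$ and $P=0$. The matrix is nonsingular, and (8) follows. □

The next lemma states that an adaptively chosen observation removes at most one dimension.

**Lemma 4** *Let $\zeta$ be a standard Gaussian vector in $\mathbb R^n$. Suppose that the values at $\zeta$ of $j$ polynomials are observed, each polynomial being a Borel function of the earlier values. Almost surely, the conditional law of $\zeta$ gives mass zero to every real algebraic set of dimension less than $n-j$.*

*Proof* Call a measure *$r$-regular* if it is a countable sum of measures, each absolutely continuous with respect to the volume on a connected real analytic submanifold of dimension at least $r$. Such a measure vanishes on algebraic sets of dimension less than $r$. The Gaussian law is $n$-regular.

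On a connected analytic submanifold, a polynomial $F$ is either constant or has a critical set of volume zero. In the second case, the complement of the critical set is covered by countably many analytic charts in which $F$ is a coordinate. By Fubini's theorem, the conditional measures given $F$ are absolutely continuous on the level sets in these charts. Therefore conditioning an $r$-regular law on the value of $F$ almost surely gives an $(r-1)$-regular law. Once the earlier values are fixed, the next polynomial is fixed too, so the claim follows by induction. □

**Theorem 3** *Fix $n\ge4$ distinct positive eigenvalues. For all positive weights outside a proper algebraic set, every two-vector method that uses at most $(2n-7)/3$ products returns $x^*$ with probability zero. Thus such a method needs at least $\lfloor(2n-1)/3\rfloor-1$ products to succeed with positive probability.*

*Proof* Exclude the exceptional sets of Lemma 3 for the finitely many admissible triples $(\alpha,\beta,\nu)$. Fix the method's additional random numbers and work in the basis of eigenvectors. Every stored vector has the form $p(\Lambda)c+q(\Lambda)\zeta$, and we record it by the pair of polynomials $(p,q)$. A product multiplies this pair by $\lambda$.

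A query whose pair lies in the span of the pairs already queried gives nothing new. We may replace it by an independent query whose answer is ignored. We may also assume that exactly $T=\lfloor(2n-7)/3\rfloor$ queries are made.

*The stored vectors.* Let $\mathcal V$ and $\mathcal W$ be the spans of the queried pairs and of the stored pairs, and put $\mathcal B_j=\mathcal P_j\times\{0\}$. We claim that after $k$ products there are integers $a,d\ge0$ with $a+d=k$, and pairs $v_0,\dots,v_d$, where $v_j$ has second component $\lambda^j$, such that

$$\mathcal V=\mathcal B_{a-1}+\operatorname{span}\{v_j:j<d\},\qquad\mathcal W=\mathcal B_a+\operatorname{span}\{v_j:j\le d\},\qquad\lambda v_j-v_{j+1}\in\mathcal B_a\quad(j<d). \tag{9}$$

For $k=0$ take $v_0=(0,1)$. Since $\lambda\mathcal V\subset\mathcal W$, the next query matters only modulo $\mathcal V$ and up to scale. It is therefore either $(\lambda^a,0)$ or $v_d+\tau(\lambda^a,0)$ for some $\tau$. In the first case, increase $a$ by one. In the second, rename the query $v_d$, put $v_{d+1}=\lambda v_d$, and increase $d$ by one. Both operations preserve (9).

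*The observations.* We next show that all inner products of stored vectors are determined by $\alpha+\beta$ successive polynomial observations of $\zeta$, where $\alpha=a+d+1$ and $\beta=2d+1$. We also show that the leading homogeneous parts of these polynomials are the components of $\Phi_c$.

At the start, observe $c^\top\zeta$ and $\zeta^\top\zeta$. After each product, observe the next moment $c^\top\Lambda^l\zeta$. The moments with $l\le a+d$ determine all inner products between $\mathcal B_a$ and $\mathcal W$. When a new pair $v_{d+1}=\lambda v_d$ is created, observe also $\langle v_d,v_{d+1}\rangle$ and $\langle v_{d+1},v_{d+1}\rangle$, the inner products of the vectors that these pairs represent. Their leading parts are $\zeta^\top\Lambda^{2d+1}\zeta$ and $\zeta^\top\Lambda^{2d+2}\zeta$. For $j<d$, the number $\langle v_{d+1},v_j\rangle=\langle v_d,\lambda v_j\rangle$ was already known, by (9). This accounts for all inner products.

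*The choice of a step.* Let $k\le T$ be the last step at which

$$a+3d+3\le n, \tag{10}$$

and put $h=T-k$. Such a step exists, since (10) holds at the start. We claim that also

$$a+d+2h+3\le n. \tag{11}$$

If $k=T$, this follows from (10). Otherwise the next product violates (10) while raising $a+3d$ by at most three. Then $3k\ge a+3d\ge n-5$, and

$$a+d+2h+3=2T-k+3\le\frac{4n-14}{3}-\frac{n-5}{3}+3=n.$$

There are finitely many choices of $(a,d)$. It therefore suffices to fix $a$ and $d$ satisfying (10) and (11), with $k=a+d$ and $h=T-k$, and to prove that the following event has probability zero: the method has these indices after $k$ products, and it later returns $x^*$.

*The condition for success.* Put $\nu=d+h+1$ and $v_{d+l}=\lambda^lv_d$ for $1\le l\le h$. By (9), every pair stored during the remaining $h$ steps lies in

$$\mathcal W+\lambda\mathcal W+\dots+\lambda^h\mathcal W=\mathcal B_{a+h}+\operatorname{span}\{v_0,\dots,v_{\nu-1}\}.$$

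By (11), $a+h\le n-\nu-2$. Write $v_j(\zeta)$ for the vector represented by $v_j$. If the method returns $x^*=\Lambda^{-1}c$, then

$$D(\zeta):=\det\big[\Lambda^{-1}c,\ c,\ \dots,\ \Lambda^{n-\nu-2}c,\ v_0(\zeta),\ \dots,\ v_{\nu-1}(\zeta)\big]=0.$$

Condition on the $\alpha+\beta$ observations made up to step $k$. They fix the polynomial $D$, whose homogeneous part of degree $\nu$ is $D_c$. Let $Y\subset\mathbb C^n$ be the algebraic set defined by the observed values together with $D=0$. The points at infinity of its projective closure satisfy the leading equations, so they are directions in $N_c$. A component of $Y$ of dimension $r\ge1$ meets the hyperplane at infinity in dimension $r-1$. Hence $\dim Y\le\dim N_c$.

Inequality (10) gives $\alpha+\beta<n$. Averaging (10) and (11) gives $\alpha+\nu<n$. By Lemma 3, $\dim Y<n-\alpha-\beta$, and the same bound holds for the real points of $Y$. By Lemma 4, the conditional probability that $\zeta\in Y$ is almost surely zero. □

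## 4 Comparison on test problems

The counts in this section follow from the theorems and refer to exact arithmetic. They are not the output of numerical runs.

The first problem is $A=\operatorname{tridiag}(-1,2,-1)$ with $b=e_1$, presented in an unknown orthonormal basis. It is the classical hard quadratic for gradient methods [20]. It has full grade, and $\mathcal K_k(b)=\operatorname{span}\{e_1,\dots,e_k\}$. For $k<n$, the vector $y=(1,2,\dots,k+1,0,\dots,0)^\top$ is orthogonal to $Ae_1,\dots,Ae_k$. Every $x\in\mathcal K_k(b)$ therefore satisfies

$$\|Ax-b\|_2\ge\frac{y^\top b}{\|y\|_2}\ge n^{-3/2}.$$

With the tolerance $10^{-8}$ used in the first two experiments of [2], DWGM and CG thus need all $n$ iterations for the sizes in Table 1.

**Table 1** Products needed for the tridiagonal problem

| Method | Data given | $n=100$ | $n=1000$ | $n=10{,}000$ |
|---|---|---|---|---|
| DWGM, CG | none | 100 | 1000 | 10,000 |
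| Theorem 2 | eigenvalues | 87 | 874 | 8749 |
| Algorithm 1 | eigenvalues | 83 | 833 | 8333 |
| Theorem 2 | eigenvalues, weights | 74 | 749 | 7499 |
| Algorithm 1 | eigenvalues, weights | 66 | 666 | 6666 |

The second family shows that the saving can occur when the number of iterations is much smaller than $n$ and most of the spectrum is unknown. Fix the following data.

- Distinct positive numbers $\lambda_1,\dots,\lambda_N$ with $N\ge2$, and orthonormal vectors $u_1,\dots,u_N\in\mathbb R^n$ spanning a subspace $U$.
- A symmetric matrix $B$ that vanishes on $U$ and has spectrum in $[1,\kappa]$ on $U^\perp$, where $\kappa>1$.
- A tolerance $\epsilon\in(0,1)$ and a vector $b$ with all $u_i^\top b\ne0$, whose component $b^\perp$ in $U^\perp$ satisfies $\|b^\perp\|_2>\epsilon\|b\|_2$.

Put

$$A_M=B+M\sum_{i=1}^N\lambda_iu_iu_i^\top,\qquad t=\Big\lceil\tfrac12\sqrt\kappa\,\ln(4/\epsilon)\Big\rceil.$$

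**Theorem 4** *Consider the goal $\|A_Mx-b\|_2\le\epsilon\|b\|_2$ for the fixed data above.*

*(i) For all sufficiently large $M$, DWGM and CG need more than $N$ products.*

*(ii) A randomized algorithm that is given $b$, $\kappa$, $\epsilon$, $M$ and $\lambda_1,\dots,\lambda_N$ uses fewer than $5N/6+2t$ products, and reaches the goal with probability tending to one as $M\to\infty$. If the numbers $|u_i^\top b|$ are also given, fewer than $2N/3+2t$ products suffice.*

*Proof* All asymptotic estimates refer to $M\to\infty$.

(i) The residual of a vector in $\mathcal K_N(b)$ is $\pi(A_M)b$, where $\pi\in\mathcal P_N$ and $\pi(0)=1$. If its norm is at most $\|b\|_2$, then $|\pi(M\lambda_i)|\le\|b\|_2/|u_i^\top b|$. The polynomial $s\mapsto\pi(Ms)$ is then bounded at the $N+1$ points $0,\lambda_1,\dots,\lambda_N$, so its coefficients are bounded independently of $M$. Consequently $\pi=1+O(1/M)$ on $[1,\kappa]$. The residual norm is at least $(1-O(1/M))\|b^\perp\|_2$, which exceeds $\epsilon\|b\|_2$ for large $M$.

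(ii) Let $\chi$ be the Chebyshev polynomial of degree $t$ for $[1,\kappa]$, normalized by $\chi(0)=1$. On that interval, $|\chi|\le2e^{-2t/\sqrt\kappa}\le\epsilon/2$. With $t$ products we compute a vector $x'$ and its residual $b-A_Mx'=\chi(A_M)b$. Draw a standard Gaussian vector $z$ and, with $t$ more products, form

$$\hat A=A_M/M,\qquad\hat b=M^{-t}\chi(A_M)b,\qquad\hat z=\hat A^tz.$$

Fix $z$; the constants below may depend on it. The components of $\hat b$ and $\hat z$ in $U^\perp$ are $O(M^{-t})$. After a suitable orientation of the $u_i$, the coordinate vector $c$ of $\hat b$ in $U$ converges to a positive vector $c^\infty$. The coordinate vector $\zeta$ of $\hat z$ in $U$ does not depend on $M$ and has a density.

Run Algorithm 1 on $\hat A$, $\hat b$ and $\hat z$, with $N$ in place of $n$. In Step 4 minimize the Euclidean norm of the discrepancy, and in Step 5 take the solution of least norm. If a step cannot be carried out, return zero.

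All observed moments differ from those of the components in $U$ by $O(M^{-2t})$. Hence Step 1 gives weights $\tilde c=c+O(M^{-2t})$. If the $|u_i^\top b|$ are given, $c$ is known exactly and we take $a=0$. Since $\zeta$ is a candidate in Step 4, the minimizer $\tilde\zeta$ satisfies

$$\Phi_{\tilde c}(\tilde\zeta)-\Phi_{\tilde c}(\zeta)=O(M^{-2t}). \tag{12}$$

One component of $\Phi_{\tilde c}$ is the squared norm, so $\tilde\zeta$ stays bounded. Lemma 1, applied to $c^\infty$, now gives $\tilde\zeta\to\zeta$ for almost every $z$.

Because $\Phi_{\tilde c}$ is quadratic, the left-hand side of (12) equals its Jacobian at $(\tilde\zeta+\zeta)/2$ applied to $\tilde\zeta-\zeta$. This Jacobian converges to that of $\Phi_{c^\infty}$ at $\zeta$, which almost surely has rank $N$ by Lemma 2. Therefore $\tilde\zeta=\zeta+O(M^{-2t})$. By Lemma 2 again, the matrix of (5) almost surely converges to a matrix of rank $N$. So for large $M$ the polynomials $p$ and $q$ exist and have bounded coefficients.

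The output $\hat x=p(\hat A)\hat b+q(\hat A)\hat z$ thus has two properties. The component of $\hat b-\hat A\hat x$ in $U$ is $O(M^{-2t})$, and the component of $\hat A\hat x$ in $U^\perp$ is $O(M^{-t-1})$. Return $x=x'+M^{t-1}\hat x$. Then

$$b-A_Mx=M^t(\hat b-\hat A\hat x)=\chi(B)b^\perp+O(1/M).$$

For almost every $z$ the goal is reached for all large $M$, so the probability of success tends to one. The number of products is $2t$ plus the count in Theorem 1. □

## 5 Concluding remarks

DWGM attains the smallest gradient norm in the Krylov space of $b$, but it does not attain the smallest number of products when the spectrum is known. On systems of full grade, one random auxiliary vector saves a sixth of the products if the eigenvalues are given, and a third if the weights are given as well. For almost all weights, the second saving is the largest possible among two-vector methods, up to one product.

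We have not proved that $5/6$ is optimal, nor that $2/3$ remains optimal with more auxiliary vectors. When the weights are known, a heuristic count of equations and unknowns suggests that $s$ starting vectors save about $2n(s-1)/(s(s+1))$ products. This expression is largest for $s=2$ and $s=3$. We conjecture that both constants are optimal among all randomized algorithms that compute the exact solution.

The algorithms rely on moment problems that are in general severely ill-conditioned, and Theorem 4 gives no explicit threshold for $M$. Whether some part of the saving can be retained in floating-point arithmetic is open.
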